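# Worst-case explained variance of higher order partial least squares with correlated loadings or collinear covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Keleş (2023) give consistency theorems for higher order partial least squares (HOPLS) and its sparse version, SHOPS. They assume that the cross-covariance tensor is orthogonally decomposable and that its covariate loadings lie in disjoint groups of principal components. We relax each assumption in turn. In each case we determine, up to constants, the worst-case share of predictable variance explained by their algorithm at the population level with best rank-one steps.

Suppose first that the tensor has $R$ terms, orthonormal covariate loadings, and response loadings with pairwise inner products at most $\epsilon$ in absolute value. For covariates with bounded condition number, the worst-case share has order $1/\log(e+R\epsilon^4)$. It therefore stays away from zero exactly when $\epsilon=O(R^{-1/4})$. The examples hold for every initialization and number of components. They extend to SHOPS in finite samples, up to an explicit sampling error.

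Suppose instead that the tensor is orthogonally decomposable, of unrestricted rank, but the groups need not be disjoint. For covariates with condition number at most $\kappa\ge4$, the worst-case share after running to completion has order $\sqrt{\log\kappa}/\kappa$.

## 1 Introduction

In many regression problems in genomics and imaging, each response is a matrix and the covariates are strongly correlated. Partial least squares (PLS) handles the correlation by extracting uncorrelated scores one at a time. HOPLS (Zhao et al., 2013) also gives each score a low-rank response loading. With rank-one loadings, a score costs $d_2+d_3$ response parameters instead of $d_2d_3$.

Building on Chun and Keleş (2010), Park and Keleş (2023) give root-$n$ rates for a version of HOPLS and for its sparse extension SHOPS. They require an orthogonally decomposable (odeco) cross-covariance tensor and a disjoint form of the condition of Helland and Almøy (1994). Ordinary PLS needs neither at the population level, since with enough components it equals least squares. HOPLS lacks this protection. It removes a score entirely but keeps only a rank-one part of the response's regression on that score, and the rest is never recovered.

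Successive rank-one approximation is known to be exact for odeco tensors (Zhang and Golub, 2001) and stable near them in spectral norm (Mu et al., 2015; see also Auddy and Yuan, 2023). Vannieuwenhoven et al. (2014) and Ribot et al. (2024) study which tensors admit exact decompositions of this kind. Closer to our setting, Seddik et al. (2023) analyze projection deflation along one mode for two correlated spikes, and Yang (2020) gives approximation algorithms for tensors with orthonormal factors. Fahrbach and Ghadiri (2025) construct tight examples for Tucker approximation algorithms. To our knowledge, the worst-case loss of the HOPLS deflation has not been determined.

We make three contributions. **1)** For well-conditioned covariates, we determine the order of the worst-case explained share as a function of the rank $R$ and the coherence $\epsilon$ of the response loadings. The threshold is $\epsilon\asymp R^{-1/4}$. When $\epsilon$ exceeds it by a power of $R$, the share can vanish even with loadings of rank $R^{o(1)}$. **2)** For odeco tensors without the disjointness condition, we determine the order of the share in terms of the condition number. **3)** We show that the examples in 1) also defeat SHOPS, uniformly over active sets of a given size. These results mark how far the theorems of Park and Keleş can be extended, and do not contradict them.

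Section 2 treats HOPLS and Section 3 treats SHOPS. All proofs are in the Supplement.

## 2 Tensor partial least squares

### 2.1 Notation and preliminaries

We regard $\mathcal G\in\mathbb R^{d_1\times d_2\times d_3}$ as the linear map $Z\mapsto\mathcal GZ=(\sum_{j,k}\mathcal G_{ijk}Z_{jk})_i$ from matrices to vectors. Thus $A\mathcal G$ is the mode product $\mathcal G\times_1A$. The outer and Kronecker products are $\circ$ and $\otimes$.

Let $\mathcal Z_\ell$ be the set of $d_2\times d_3$ matrices with unit Frobenius norm and rank at most $\ell$. For $\Sigma\succ0$, put $\|\mathcal B\|_\Sigma=\|\Sigma^{1/2}\mathcal B\|_F$, and write $\lambda_{\min},\lambda_{\max}$ for the extreme eigenvalues. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences.

### 2.2 Tensor partial least squares model

The model is
$$\mathcal Y=\mathcal B\times_1X+\sigma_2\mathcal F.$$
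The $n$ rows of $X$ are independent $N(0,\Sigma_X)$, and $\mathcal F$ is independent of $X$ with independent standard normal entries. The cross-covariance is $\Sigma_{X\mathcal Y}=\Sigma_X\mathcal B$. The sample versions are $S_X=X^TX/n$ and $S_{X\mathcal Y}=\mathcal Y\times_1X^T/n$.

**Algorithm 1 (HOPLS).** Input $\Sigma\succ0$, a tensor $\mathcal G_1=\mathcal G$, a number of components $K$ and a block size $\ell$. For $k=1,\dots,K$, stopping if $\mathcal G_k=0$:

1. Choose $Z_k\in\mathcal Z_\ell$ with $g_k=\|\mathcal G_kZ_k\|>0$, and set $\mathbf q_k=\mathcal G_kZ_k/g_k$.
2. Set $\mathbf w_k=\mathbf q_k-\sum_{j<k}\mathbf w_j\mathbf w_j^T\Sigma\mathbf q_k/a_j$ and $a_k=\mathbf w_k^T\Sigma\mathbf w_k$.
3. Set $\mathcal G_{k+1}=\mathcal G_k-\Sigma\mathbf w_k\mathbf w_k^T\mathcal G/a_k$.

Return $\hat{\mathcal B}=\sum_k(g_k/a_k)\,\mathbf w_k\circ Z_k$.

For $\ell=1$ and input $(S_X,S_{X\mathcal Y})$, this is Algorithm 1 of Park and Keleş written in terms of covariances. Their $k$th score is $X\mathbf w_k$, and $Z_k=\mathbf q_k^{(2)}\mathbf q_k^{(3)T}$. Step 1 covers higher order orthogonal iteration from any starting point, stopped at a fixed point or after a first-mode update. Larger $\ell$ allows block loadings in the spirit of Zhao et al. (2013).

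Any execution of the algorithm is a *run*. A run is *greedy* if each $Z_k$ maximizes $g_k$, and *complete* if it continues until $\mathcal G_k=0$. A *population run* has input $(\Sigma_X,\Sigma_{X\mathcal Y})$. Its explained share is
$$\rho=1-\frac{\|\hat{\mathcal B}-\mathcal B\|_{\Sigma_X}^2}{\|\mathcal B\|_{\Sigma_X}^2},$$
so that $\rho=1$ means exact recovery.

### 2.3 Worst-case results for tensor partial least squares

**Assumption 1** (rank $R$, coherence $\epsilon\in[0,1]$). We have $\Sigma_{X\mathcal Y}=\sum_r\vartheta_r\,\mathbf u_{1r}\circ\mathbf u_{2r}\circ\mathbf u_{3r}$, with between one and $R$ terms and $\vartheta_1\ge\vartheta_2\ge\dots>0$. The $\mathbf u_{1r}$ are orthonormal. For $m=2,3$, the $\mathbf u_{mr}$ are unit vectors with $|\mathbf u_{mr}^T\mathbf u_{ms}|\le\epsilon$ whenever $r\ne s$.

The odeco assumption is the case $\epsilon=0$. The second structural hypothesis of Park and Keleş is the following.

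**Condition 1.** We have $\Sigma_X=\Gamma\Gamma^T+\sigma_1^2I$, where $\Gamma$ has orthogonal columns. The leading columns split into disjoint groups, and $\mathbf u_{1r}$ lies in the span of the $r$th group.

We first keep Condition 1 and relax orthogonality.

**Theorem 1.** *Let $R\ge1$, $\epsilon\in[0,1]$ and $\Lambda=\log(e+R\epsilon^4)$.*

*(i) Suppose that Assumption 1 holds and $\Sigma_X$ has condition number at most $\kappa$. Every greedy population run with $K\ge R$ satisfies*
$$\rho\ge\frac1{32\,\kappa\log(10+8R\epsilon^4)}.$$

*(ii) There is a model satisfying Assumption 1 and Condition 1, with $\Sigma_X=I$, equal weights $\vartheta_r$ and $\|\mathcal B\|_F=1$, in which every population run, for any $K$ and $\ell$, satisfies*
$$\rho\le C\ell/\Lambda.$$

*(iii) For each $\ell$, there is a model with the same properties in which every population run of block size $\ell$ satisfies*
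$$\rho\le C\sqrt{\log(2\ell)/\Lambda}.$$

For $\ell=1$ and bounded $\kappa$, parts (i) and (ii) match up to constants for all $R$ and $\epsilon$. In the examples, $\mathcal B$ has exactly the form that HOPLS returns, namely uncorrelated scores with rank-one loadings. Nevertheless, no choice of local optima finds it. By part (iii), if $\epsilon\ge R^{-1/4+\delta}$ for a fixed $\delta>0$, then guaranteeing a constant share requires $\ell$ to grow as a power of $R$.

Part (i) is not a small-perturbation statement. At $\epsilon=R^{-1/4}$, equal weights and equicorrelated response loadings give a spectral norm of at least $R^{1/4}\vartheta_1$. An odeco tensor with the same weights has spectral norm $\vartheta_1$.

Some loss already occurs with two terms. Take
$$\Sigma_X=I_2,\qquad \mathcal B=2^{-1/2}\sum_\pm\mathbf u_\pm\circ\mathbf v_\pm\circ\mathbf v_\pm,\qquad \mathbf u_\pm=\frac{(1,\pm1)}{\sqrt2},\qquad \mathbf v_\pm=\frac{(\sqrt3,\pm1)}2.$$
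If the factors of $Z$ have angles $s$ and $t$, then
$$\mathcal BZ=\tfrac14\big(2\cos(s-t)+\cos(s+t),\ \sqrt3\sin(s+t)\big).$$
Its squared norm is at most $\{9-2(1-|\cos(s+t)|)^2\}/16$. The first greedy step therefore takes $\mathbf q_1=\pm\mathbf e_1$ and explains $9/16$. The second explains $3/16$, so $\rho=3/4$.

Theorem 1 is proved in three steps. **Step 1:** We compare the explained variance with a sum of squared Kolmogorov widths, and bound this sum from below (Lemmas 1 and 2). **Step 2:** We construct tensors whose signal is spread over many spectral scales, such that no low-rank loading can concentrate on one scale (Lemmas 3 and 4). **Step 3:** We make their loadings incoherent at a constant cost in the widths (Lemma 5).

We next keep orthogonality and drop Condition 1.

**Theorem 2.** *Let $\ell=1$ and $\kappa\ge4$.*

*(i) Suppose that $\Sigma_{X\mathcal Y}\neq0$ is odeco and $\Sigma_X$ has condition number at most $\kappa$. Every complete greedy population run satisfies*
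$$\rho\ge\frac{\sqrt{\log\kappa}}{8\kappa}.$$

*(ii) There is such a model, with only two distinct eigenvalues in $\Sigma_X$, in which every greedy population run satisfies*
$$\rho\le\frac{61\sqrt{\log\kappa}}{\kappa}.$$

In part (ii), each $\mathbf u_{1r}$ is a sum of at most two eigenvectors of $\Sigma_X$. Population PLS applied to each response separately is therefore exact with two components. The loss arises because different responses share principal components.

## 3 Sparse higher order partial least squares

### 3.1 Sparse higher order partial least squares model

SHOPS selects active sets $\hat{\mathcal A}_m\subset\{1,\dots,d_m\}$ by thresholding. Its final estimate is HOPLS with $\ell=1$ on the selected entries, and zero elsewhere. We allow any selection rule, including one that knows the true supports.

Take the tensor of Theorem 1(ii), of size $s_1\times s_2\times s_3$, and pad it with zeros to size $d_1\times d_2\times d_3$. Set
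$$\Sigma_X=\operatorname{diag}(I_{s_1},\tfrac34I_{d_1-s_1}).$$
This is a spiked covariance satisfying Condition 1. Its spikes are supported on the active variables, which are independent of the inactive ones. The gap and separability hypotheses of Park and Keleş are stated through an odeco decomposition, so they have no counterpart here.

### 3.2 Finite-sample result for sparse higher order partial least squares

**Theorem 3.** *In this model, fix integers $1\le\bar s_m\le d_m$ and put $H=\sum_{m=1}^3\bar s_m\log(ed_m/\bar s_m)$. Let $t>0$ and $n\ge C(H+t)$. With probability at least $1-4e^{-t}$,*
$$\|\hat{\mathcal B}_{SHOPS}-\mathcal B\|_F^2\ \ge\ 1-\frac{C}{\log(e+R\epsilon^4)}-C(1+\sigma_2^2)\frac{K(H+t)}n,$$
*simultaneously for all active sets with $|\hat{\mathcal A}_m|\le\bar s_m$, all $K$ and all runs.*

The zero estimator has squared error one. Thus, for bounded $\sigma_2$, SHOPS is asymptotically no better than zero when $R\epsilon^4\to\infty$ and $KH/n\to0$. Taking $\bar s_m=d_m$ gives the statement for ordinary HOPLS, with $H=d_1+d_2+d_3$.

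## 4 Discussion

Neither structural hypothesis of Park and Keleş can simply be removed, and the two have different costs. Correlated response loadings cost a logarithmic factor, starting at coherence $R^{-1/4}$. Shared principal components cost almost the full condition number.

These are limits of the algorithm, not minimax bounds. Regressing the whole response on the scores of a complete run is exact at the population level, but it gives up the parameter saving that motivates HOPLS.

Our constants are not optimized, and the examples of Theorem 1 need very large $R$. Theorem 2(ii) concerns greedy runs only. We have not determined the exact order for growing $\ell$, the joint dependence on $\kappa$ and $\epsilon$, or the coherence below which $\rho\to1$.

## Supplement: Proofs

### S1 Runs and widths

By construction, the $\mathbf w_k$ are $\Sigma$-orthogonal, and $\mathbf w_1,\dots,\mathbf w_k$ have the same span as $\mathbf q_1,\dots,\mathbf q_k$. Also $\mathbf w_j^T\mathcal G_k=0$ for $j<k$. Hence the $\mathbf q_k$ are orthonormal, and a run has at most $d_1$ steps. With $Q=(\mathbf q_1,\dots,\mathbf q_{k-1})$,
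$$\mathcal G_k=\{I-\Sigma Q(Q^T\Sigma Q)^{-1}Q^T\}\mathcal G,\qquad \det(Q^T\Sigma Q)=\prod_{j<k}a_j,\qquad a_k\le\mathbf q_k^T\Sigma\mathbf q_k.\tag{1}$$
Moreover $\mathbf w_k^T\mathcal G=\mathbf q_k^T\mathcal G_k$, so $\mathbf w_k^T\mathcal GZ_k=g_k$. Put $\nu_k=g_k^2/a_k$ and $V=\sum_k\nu_k$. Then
$$\langle\hat{\mathcal B},\mathcal G\rangle=\|\hat{\mathcal B}\|_\Sigma^2=V,\qquad\text{and}\qquad\rho=V/\|\Sigma^{-1/2}\mathcal G\|_F^2\ \text{ in a population run}.\tag{2}$$

Define the Kolmogorov widths and their squared sum by
$$\omega_j(\mathcal G)=\min_{\dim E\le j}\ \max_{Z\in\mathcal Z_\ell}\operatorname{dist}(\mathcal GZ,E),\qquad\mathcal W_\ell(\mathcal G)=\sum_{j\ge0}\omega_j(\mathcal G)^2.$$
They satisfy
$$\mathcal W_1\le\mathcal W_\ell\le\ell\,\mathcal W_1,\qquad\mathcal W_\ell(\mathcal G)\le\|\mathcal G\|_F^2,\qquad\mathcal W_\ell(\mathcal G+\mathcal G')\le4\mathcal W_\ell(\mathcal G)+4\mathcal W_\ell(\mathcal G').\tag{3}$$
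The first holds because elements of $\mathcal Z_\ell$ have nuclear norm at most $\sqrt\ell$. The second holds because $\omega_j$ is at most the $(j+1)$th singular value of the map $\mathcal G$. The third follows from $\omega_{2j+1}(\mathcal G+\mathcal G')\le\omega_{2j}(\mathcal G+\mathcal G')\le\omega_j(\mathcal G)+\omega_j(\mathcal G')$.

We also use the Eckart–Young inequality. If a matrix has columns $\mathbf m_r$ and singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, then
$$\sum_r\operatorname{dist}(\mathbf m_r,E)^2\ge\sum_{i>j}\varsigma_i^2\qquad\text{whenever }\dim E\le j.\tag{4}$$

Part (b) of the next lemma adapts the determinant method of DeVore et al. (2013) for reduced bases to oblique deflation and arbitrary choices of $Z_k$.

**Lemma 1.** *(a) A greedy run has $V\ge\lambda_{\max}^{-1}\sum_{j<K}\omega_j^2$. (b) If $\lambda_{\max}\le2\lambda_{\min}$, every run has $V\le C\lambda_{\min}^{-1}\sum_{j<K}\omega_j^2$.*

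*Proof.* (a) By (1), the range of $\mathcal G-\mathcal G_k$ has dimension at most $k-1$. Hence $g_k\ge\omega_{k-1}$, and $\omega_{k-1}=0$ if $\mathcal G_k=0$. Also $a_k\le\lambda_{\max}$.

(b) The vectors $\mathbf t_k=\Sigma^{1/2}\mathbf w_k/\sqrt{a_k}$ are orthonormal. Put $\mathbf f_k=\Sigma^{-1/2}\mathcal GZ_k/\sqrt{\nu_k}$, so that $\mathbf t_k^T\mathbf f_k=1$. The component of $\mathbf f_k$ orthogonal to $\mathbf t_1,\dots,\mathbf t_{k-1}$ is $\sqrt{a_k}\,\Sigma^{-1/2}\mathbf q_k$. By (1) and Kantorovich's inequality, its squared norm is at most
$$(\mathbf q_k^T\Sigma\mathbf q_k)(\mathbf q_k^T\Sigma^{-1}\mathbf q_k)\le\frac{(\lambda_{\min}+\lambda_{\max})^2}{4\lambda_{\min}\lambda_{\max}}\le\frac98.$$
The projection $\mathbf f_k'$ of $\mathbf f_k$ onto $\operatorname{span}(\mathbf t_1,\dots,\mathbf t_k)$ therefore satisfies $\|\mathbf f_k-\mathbf f_k'\|^2\le1/8$.

Let $\nu_N^*$ be the $N$th largest $\nu_k$. Form a matrix from the $\mathbf f_k'$ belonging to the $N$ largest $\nu_k$, in increasing order of $k$. Each column is at distance at least one from the span of the earlier columns. Its singular values therefore satisfy $\prod_{j\le N}\varsigma_j\ge1$.

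For every $i$, all columns lie within
$$\delta_i=\omega_i/\sqrt{\lambda_{\min}\nu_N^*}+8^{-1/2}$$
of a common subspace of dimension at most $i$. Applying (4) with dimension $\lfloor j/2\rfloor$ gives $\varsigma_j^2\le(2N/j)\,\delta_{\lfloor j/2\rfloor}^2$. By $N^N/N!\le e^N$ and the arithmetic–geometric mean inequality,
$$1\le\frac{\sqrt{2e}}N\sum_{j\le N}\delta_{\lfloor j/2\rfloor}.$$
Since $\sqrt{2e/8}<0.83$, this yields
$$\sqrt{\lambda_{\min}\nu_N^*}\le\frac{14}N\sum_{j\le N}\omega_{\lfloor j/2\rfloor}.$$
Square, sum over $N$, and apply Hardy's inequality $\sum_{N\le K}(N^{-1}\sum_{j\le N}x_j)^2\le4\sum_{j\le K}x_j^2$. ∎

The harmonic weighting in the next proof resembles the comparison of nuclear norms with determinants in Matoušek et al. (2020).

**Lemma 2.** *If $\mathcal G$ satisfies Assumption 1, then $\mathcal W_1(\mathcal G)\ge\|\mathcal G\|_F^2/\{32\log(10+8R\epsilon^4)\}$.*

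*Proof.* Normalize so that $\sum_r\vartheta_r^2=1$. Put $\eta=R\epsilon^4$, $A=\lceil9+8\eta\rceil$ and $U_r=\mathbf u_{2r}\mathbf u_{3r}^T$. Then $\sum_s\langle U_r,U_s\rangle^2\le1+\eta$ for each $r$.

For $b\ge0$, let $I_b$ be the set of terms with $A^b\le r<A^{b+1}$, and let $m_b=\sum_{r\in I_b}\vartheta_r^2$. We consider only nonempty $I_b$. Let $x_1\ge x_2\ge\cdots$ be the eigenvalues, padded with zeros, of the positive semidefinite matrix $(\vartheta_r\vartheta_s\langle U_r,U_s\rangle)_{r,s\in I_b}$. They satisfy
$$\sum_ix_i=m_b,\qquad\sum_ix_i^2\le(1+\eta)\,m_b\max_{r\in I_b}\vartheta_r^2.$$
This matrix is obtained from the columns $\vartheta_r\mathcal GU_r$, $r\in I_b$, by taking their coordinates along $\mathbf u_{1s}$, $s\in I_b$. That operation cannot increase singular values. Hence (4) gives
$$m_b\,\omega_j^2\ge\sum_{i>j}x_i^2.\tag{5}$$

Set $j_0=0$ and $j_b=A^{b-1}$ for $b\ge1$, and put $h_b=\sum_{i\le2j_b}x_i$. For $b\ge1$, monotonicity of the weights gives $\max_{I_b}\vartheta_r^2\le m_{b-1}/\{(A-1)j_b\}$. Therefore
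$$h_b^2\le2j_b\sum_ix_i^2\le m_bm_{b-1}/4.$$
Since $h_0=0$, it follows that $\sum_bh_b\le1/2$.

Sum (5) over $j_b\le j<A^{b+1}$. By Cauchy–Schwarz and $\sum_{2j_b<i<A^{b+1}}1/i\le2\log A$,
$$m_b\sum_{j_b\le j<A^{b+1}}\omega_j^2\ \ge\ \frac12\sum_{i>2j_b}i\,x_i^2\ \ge\ \frac{(m_b-h_b)^2}{4\log A}.$$
Each $j$ belongs to at most two of these ranges. Applying Cauchy–Schwarz once more,
$$2\mathcal W_1\ge\frac1{4\log A}\sum_b\frac{(m_b-h_b)^2}{m_b}\ge\frac1{16\log A}.\qquad∎$$

### S2 Two families with small widths

Both families have the same form. Let $\mu$ be a probability distribution on subsets of a finite set $\Omega$, and let $\xi_1,\dots,\xi_{R_0}\in\{\pm1\}^\Omega$. Write $\xi^S=\prod_{t\in S}\xi(t)$, and define
$$\mathbf v_r=\big(\sqrt{\mu(S)}\,\xi_r^S\big)_{S\in\operatorname{supp}\mu},\qquad\mathcal G^0=R_0^{-1/2}\sum_{r\le R_0}\mathbf e_r\circ\mathbf v_r\circ\mathbf v_r.\tag{6}$$
The $\mathbf v_r$ are unit vectors, and
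$$(\mathcal G^0Z)_r=R_0^{-1/2}\sum_Uc_U(Z)\,\xi_r^U,\qquad c_U(Z)=\sum_{S\triangle T=U}\sqrt{\mu(S)\mu(T)}\,Z_{ST}.$$
We choose the signs so that the vectors $R_0^{-1/2}(\xi_r^U)_r$ occurring here are orthonormal. It then suffices to bound the widths of the map $c:Z\mapsto(c_U(Z))_U$.

**Lemma 3.** *For every integer $L\ge1$, there is a tensor (6) with $R_0\le2^{368L^2}$ and $\mathcal W_1\le36/L^2$.*

*Proof.* Let $D=2^{20L}$, and let $\Omega$ be the disjoint union of $\Omega_1$ and $\Omega_2$, of sizes $D$ and $4D$. The *type* of a set $S$ is $(|S\cap\Omega_1|,|S\cap\Omega_2|)$. There are $N_{\mathbf i}=\binom D{i_1}\binom{4D}{i_2}$ sets of type $\mathbf i$. Let $\mu$ choose a type uniformly from $\{L,\dots,2L-1\}^2$, and then a set of that type uniformly.

Embed $\Omega$ in the field $\mathbb F_{8D}$, and let $\chi$ be a nontrivial additive character, which takes values $\pm1$. Take the sign vectors $t\mapsto\chi(P(t))$, where $P$ ranges over all polynomials of degree less than $16L$. By interpolation, their coordinates are uniform and $16L$-wise independent. Every $U$ that occurs has $|U|\le8L$, so the required orthonormality holds. Also $R_0=(8D)^{16L}\le2^{368L^2}$.

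Write $c=c'+c''$, where $c'$ collects the terms with $S\cap T=\emptyset$. For independent $S,T\sim\mu$, (3) gives
$$\mathcal W_1(c'')\le\|c''\|_F^2=\mathbb P(S\cap T\ne\emptyset)\le5L^2/D\le L^{-2}.$$

Now let $Z=\mathbf x\mathbf y^T$ with unit factors. Write $\mathbf x_{\mathbf i}$ for the restriction of $\mathbf x$ to sets of type $\mathbf i$. For $U$ of type $\mathbf k\in\{2L,\dots,4L-2\}^2$,
$$c'_U=\sum_{\mathbf i}\frac1{L^2\sqrt{N_{\mathbf i}N_{\mathbf k-\mathbf i}}}\sum_{S\subset U\text{ of type }\mathbf i}x_S\,y_{U\setminus S},$$
where $\mathbf i$ and $\mathbf k-\mathbf i$ both lie in $\{L,\dots,2L-1\}^2$.

Counting disjoint pairs shows that the inner sum has at most $N_{\mathbf i}N_{\mathbf k-\mathbf i}/N_{\mathbf k}$ terms. Apply Cauchy–Schwarz to the inner sum and the triangle inequality to the outer one. This gives
$$\Big(\sum_{U\text{ of type }\mathbf k}c_U'^2\Big)^{1/2}\le\frac1{L^2\sqrt{N_{\mathbf k}}}\sum_{\mathbf i}\|\mathbf x_{\mathbf i}\|\,\|\mathbf y_{\mathbf k-\mathbf i}\|\le\frac1{L^2\sqrt{N_{\mathbf k}}}.\tag{7}$$

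We claim that any two of these $N_{\mathbf k}$ differ by a factor of at least two. Moving from $(k_1,k_2)$ to $(k_1-1,k_2+1)$ within the square multiplies $N_{\mathbf k}$ by
$$\frac{k_1}{k_2+1}\cdot\frac{4D-k_2}{D-k_1+1}\in[2,16],$$
because the two factors lie in $[1/2,2]$ and $[4,8]$. This proves the claim on each antidiagonal, and shows that the values there vary by a factor of at most $2^{8L}$. Raising one coordinate by one multiplies $N_{\mathbf k}$ by at least $D/(8L)\ge2^{17L}$. Hence every value on one antidiagonal is at least $2^L$ times every value on the preceding one, and the claim follows.

List the sets $U$ by type, in increasing order of $N_{\mathbf k}$, and approximate by the span of the first $j$ coordinates. If the $(j+1)$th set has type $\mathbf k$, then (7) and the claim give $\omega_j(c')^2\le2/(L^4N_{\mathbf k})$. There are fewer than $4L^2$ types, so $\mathcal W_1(c')\le8/L^2$. Now apply (3). ∎

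The second family combines two standard tools: hypercontractivity, and a spectral bound for functions of the Hamming distance.

**Lemma 4.** *For every integer $p\ge2$, there is a tensor (6) with $R_0=2^p$ and $\mathcal W_\ell\le C\sqrt{\log(\ell p)/p}$ for all $\ell$.*

*Proof.* Let $|\Omega|=p$, use all $2^p$ sign vectors, and let $\mu$ include each element independently with probability $1/4$. Take independent $S,T\sim\mu$ and put $U=S\triangle T$. Norms of functions refer to these distributions.

*A convolution inequality.* We first show that, for an absolute constant $s\in(1,2)$,
$$\big\|\mathbb E[\phi(S)\psi(T)\mid U]\big\|_2\le\|\phi\|_s\|\psi\|_2.\tag{8}$$
It suffices to take $\phi,\psi\ge0$. For a single coordinate,
$$\begin{aligned}\mathbb E\operatorname{Var}(\phi\psi\mid U)&=\tfrac9{160}(\phi_0\psi_0-\phi_1\psi_1)^2+\tfrac3{32}(\phi_0\psi_1-\phi_1\psi_0)^2\\&\ge\tfrac1{20}(\phi_0-\phi_1)^2(\psi_0^2+\psi_1^2)\ \ge\ \tfrac1{20}\operatorname{Var}(\phi)\,\|\psi\|_2^2.\end{aligned}$$
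The squared left side of (8) is therefore at most $\{(\mathbb E\phi)^2+\frac{19}{20}\operatorname{Var}\phi\}\|\psi\|_2^2$.

We use the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10). For a distribution whose smallest atom is $\lambda$, it gives
$$(\mathbb E\phi)^2+\theta^2\operatorname{Var}\phi\le\|\phi\|^2_{r/(r-1)}\qquad\text{if } r>2\text{ and }0\le\theta\le(r-1)^{-1/2}\lambda^{1/2-1/r}.$$
Choosing $r$ close to $2$ proves (8) for one coordinate.

For the induction step, split off the last coordinates $S_p,T_p,U_p$. Put $\bar\phi(a)=\|\phi(\cdot,a)\|_s$ and $\bar\psi(a)=\|\psi(\cdot,a)\|_2$. By Minkowski's inequality and the induction hypothesis, the left side of (8) is at most $\|\mathbb E[\bar\phi(S_p)\bar\psi(T_p)\mid U_p]\|_2$. The one-coordinate case completes the proof of (8).

*Truncation.* For $Z\in\mathcal Z_\ell$, the singular value decomposition gives
$$\Phi(S,T):=\frac{Z_{ST}}{\sqrt{\mu(S)\mu(T)}}=\sum_{i\le\ell}\tau_i\phi_i(S)\psi_i(T),$$
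with $\|\Phi\|_2=\|\phi_i\|_2=\|\psi_i\|_2=1$, $\tau_i\ge0$ and $\sum_i\tau_i\le\sqrt\ell$.

Let $\Phi'$ be $\Phi$ multiplied by the indicators of $\{\max_i|\phi_i(S)|\le M\}$ and $\{\max_i|\psi_i(T)|\le M\}$. Each event fails with probability at most $\ell/M^2$. By (8), its symmetric version and Hölder's inequality,
$$\big\|\mathbb E[\Phi-\Phi'\mid U]\big\|_2\le2\sqrt\ell\,(\ell/M^2)^{1/s-1/2}\le1/p,\tag{9}$$
where we choose $M=(\ell p)^{C_0}$ for a large absolute constant $C_0$.

*Spreading over levels.* On $L^2\times L^2$, the bilinear form $\mathbb E[\phi(S)\psi(T)e^{\mathrm it|U|}]$ has norm $\|M_t\|^p$, where
$$M_t=\frac14\begin{pmatrix}3&\sqrt3e^{\mathrm it}\\\sqrt3e^{\mathrm it}&1\end{pmatrix}.$$
Since $\|M_t\|_F=1$ and $|\det M_t|=\frac38|\sin t|$, we have $\|M_t\|^2\le1-\frac9{64}\sin^2t$. Expanding $\Phi'^2$ into products gives
$$\big|\mathbb E[\Phi'^2e^{\mathrm it|U|}]\big|\le\min\{1,\ \ell M^2e^{-9p\sin^2t/128}\}.$$
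This is at most $1/p$ unless $\sin^2t\le C\log(\ell p)/p$. Fourier inversion on $[-\pi,\pi]$ therefore gives $\mathbb E[\Phi'^21_{|U|=k}]\le C\sqrt{\log(\ell p)/p}$ for every $k$. With Jensen's inequality and (9),
$$\mathbb E\big[(\mathbb E[\Phi\mid U])^2\,1_{|U|=k}\big]\le\delta:=C\sqrt{\log(\ell p)/p}.$$

A given set $U$ of size $k$ has probability $\pi_k=(5/8)^p(3/5)^k$, and $c_U=\pi_k\mathbb E[\Phi\mid U]$. Thus $\sum_{|U|=k}c_U^2\le\delta\pi_k$. List the sets by size. If the $(j+1)$th has size $k$, then
$$\omega_j^2\le\delta\sum_{i\ge k}\pi_i\le\tfrac52\delta\pi_k.$$
Summing over $j$ gives $\mathcal W_\ell\le\frac52\delta$. ∎

### S3 Incoherent loadings and the proof of Theorem 1

The sign sequences in the next lemma are the classical dual BCH codewords.

**Lemma 5.** *Let $\mathcal G^0$ have the form (6), and let $q\ge\max(R_0,16)$ be a power of two. There is a tensor $\mathcal G$ of unit Frobenius norm that satisfies Assumption 1 with $R_0q^2$ equal weights and coherence $4/\sqrt q$, and has $\mathcal W_\ell(\mathcal G)\le9\,\mathcal W_\ell(\mathcal G^0)$ for all $\ell$.*

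*Proof.* Identify the indices $r\le R_0$ with distinct elements of $\mathbb F_q$, and let $\chi$ be a nontrivial additive character. For $\alpha,\beta\in\mathbb F_q$, define unit vectors indexed by $t\in\mathbb F_q$:
$$\mathbf x_{r\alpha\beta}(t)=q^{-1/2}\chi(rt^5+\alpha t^3+\beta t),\qquad\mathbf y_{r\alpha\beta}(t)=q^{-1/2}\chi(rt^5+\beta t^3+\alpha t).$$
Set
$$\mathcal G=(R_0q^2)^{-1/2}\sum_{r,\alpha,\beta}\mathbf e_{r\alpha\beta}\circ(\mathbf v_r\otimes\mathbf x_{r\alpha\beta})\circ(\mathbf v_r\otimes\mathbf y_{r\alpha\beta}).$$

Weil's bound states that $|\sum_t\chi(P(t))|\le(\deg P-1)\sqrt q$ when $\deg P\ge1$ is coprime to $q$ (Lidl and Niederreiter, 1997, Theorem 5.38). The polynomials of two distinct triples differ by a polynomial of degree $1$, $3$ or $5$. This gives coherence at most $4/\sqrt q$ in both response modes.

Split $Z\in\mathcal Z_\ell$ into blocks $Z^{tt'}$, each of rank at most $\ell$. Then
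$$(\mathcal GZ)_{r\alpha\beta}=q^{-2}\sum_{t,t'}\chi\big(\alpha(t^3+t')+\beta(t+t'^3)\big)\,\chi\big(r(t^5+t'^5)\big)\,(\mathcal G^0Z^{tt'})_r.$$
The map $(t,t')\mapsto(t^3+t',\,t+t'^3)$ is at most nine-to-one, since eliminating $t'$ leaves an equation of degree nine. The Fourier matrix of $\mathbb F_q^2$ has norm $q$. Hence $\mathcal GZ$ is the image of the stacked vector $(\mathcal G^0Z^{tt'})_{t,t'}$ under a fixed linear map of norm at most $3/q$.

Let $E$ attain $\omega_j(\mathcal G^0)$. Since $\sum_{t,t'}\|Z^{tt'}\|_F^2=1$, the stacked vector lies within $\omega_j(\mathcal G^0)$ of the direct sum of $q^2$ copies of $E$. Thus $\omega_{jq^2}(\mathcal G)\le3\omega_j(\mathcal G^0)/q$. Summing and using monotonicity of the widths finishes the proof. ∎

**Proof of Theorem 1.** (i) We have $\omega_j=0$ for $j\ge R$, and $\|\Sigma^{-1/2}\mathcal G\|_F^2\le\|\mathcal G\|_F^2/\lambda_{\min}$. Combine (2), (3), Lemma 1(a) and Lemma 2.

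(ii) Since $\rho\le1$, we may assume that $\eta=R\epsilon^4$ exceeds a large absolute constant. Otherwise a one-term model suffices.

Let $q$ be the smallest power of two that is at least $\max(16/\epsilon^2,R^{1/3})$. Then
$$4/\sqrt q\le\epsilon,\qquad q\ge\eta^{1/3},\qquad R/q^2\ge\min(\eta/1024,\ R^{1/3}/4)\ge\eta^{1/3}/4.$$
For any $R_0\le\eta^{1/3}/4$, Lemma 5 therefore gives a tensor $\mathcal G$ with at most $R$ terms and coherence at most $\epsilon$.

Take $\Sigma_X=I$ and $\mathcal B=\mathcal G$. Condition 1 holds with $\Gamma=I/2$ and $\sigma_1^2=3/4$. By (2) and Lemma 1(b), every run has $\rho\le C\mathcal W_\ell(\mathcal G)$.

Use Lemma 3 with the largest $L$ for which $2^{368L^2}\le\eta^{1/3}/4$. Then $L^2\asymp\Lambda$, so
$$\mathcal W_1(\mathcal G)\le C/\Lambda.\tag{10}$$
Part (ii) now follows from (3). Note that (10) also holds for the one-term model used when $\eta$ is bounded.

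(iii) Again we may assume that $\eta$ is large. If $\ell\le\sqrt\Lambda$, part (ii) suffices. Otherwise use Lemma 4 in place of Lemma 3, with the largest $p$ for which $2^p\le\eta^{1/3}/4$. Then $p\asymp\Lambda$ and $p\le\Lambda<\ell^2$, so $\log(\ell p)\le3\log\ell$. ∎

### S4 Proof of Theorem 2

Write $\Sigma=\Sigma_X$. By (1),
$$\mathcal G_k=\sum_r\mathbf b_{rk}\circ\mathbf u_{2r}\circ\mathbf u_{3r},\qquad\mathbf b_{rk}=\vartheta_r\{I-\Sigma Q(Q^T\Sigma Q)^{-1}Q^T\}\mathbf u_{1r}.$$
For unit vectors $\mathbf x,\mathbf y$ we have $\sum_r|\mathbf u_{2r}^T\mathbf x|\,|\mathbf u_{3r}^T\mathbf y|\le1$. A greedy step therefore has $g_k=\max_r\|\mathbf b_{rk}\|$. If a single $r$ attains the maximum, then $\mathbf q_k=\pm\mathbf b_{rk}/g_k$.

**Part (i).** Scale so that $\kappa^{-1}I\preceq\Sigma\preceq I$. Then $\kappa^{-1}\le a_k\le1$.

Given $2k-1$ orthonormal vectors and a subspace of dimension $k-1$, one of the vectors has squared distance at least $1/2$ from the subspace. Hence $\omega_{k-1}^2\ge\vartheta_{2k-1}^2/2$, and Lemma 1(a) gives
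$$\sum_r\vartheta_r^2\le4V.\tag{11}$$

The eigenvalues of $(Q^T\Sigma Q)^{-1}$ lie in $[1,\kappa]$. On this interval, concavity of the logarithm gives $x\le1+(\kappa/\log\kappa)\log x$. With the determinant identity in (1),
$$\operatorname{tr}(Q^T\Sigma Q)^{-1}\le\frac\kappa{\log\kappa}\sum_{j<k}\Big(1+\log\frac1{a_j}\Big)\le\frac\kappa{\log\kappa}\sum_{j<k}\frac1{a_j}.\tag{12}$$
For every $k$, Pythagoras' theorem gives
$$\vartheta_r^2\mathbf u_{1r}^T\Sigma^{-1}\mathbf u_{1r}=\vartheta_r^2\mathbf u_{1r}^TQ(Q^T\Sigma Q)^{-1}Q^T\mathbf u_{1r}+\mathbf b_{rk}^T\Sigma^{-1}\mathbf b_{rk}.\tag{13}$$

Fix $\delta>0$. For $i\in\mathbb Z$, let $I_i=\{r:2^{i-1}<\vartheta_r^2\le2^i\}$. Apply (13) to $r\in I_i$ at the first $k$ for which all the $\|\mathbf b_{sk}\|^2$ are at most $\delta2^i$. Such a $k$ exists because the run is complete. By (12) and orthonormality of the $\mathbf u_{1r}$,
$$\sum_{r\in I_i}\vartheta_r^2\mathbf u_{1r}^T\Sigma^{-1}\mathbf u_{1r}\le\frac{\kappa2^i}{\log\kappa}\sum_{j:\,g_j^2>\delta2^i}\frac1{a_j}+\kappa\delta2^i|I_i|.$$
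Sum over $i$, using (11) and $\sum_{i:\,\delta2^i<g_j^2}2^i\le2g_j^2/\delta$. This gives
$$\|\mathcal B\|_\Sigma^2\le\kappa V\Big(\frac2{\delta\log\kappa}+8\delta\Big).$$
Taking $\delta=1/(2\sqrt{\log\kappa})$ proves (i).

**Part (ii).** *Construction.* Choose $h\ge1$ with $2^{h+1}\le\kappa<2^{h+2}$, and put $J=4^h$. Consider the complete four-ary tree with leaves $1,\dots,J$ at level $0$ and root at level $h$. The *block* of a node is the set of leaves below it. Put $c_i=2$ for $i<h$ and $c_h=\lceil2\sqrt h\rceil$.

To each node at level $i$, attach $c_i4^i$ vectors in $\mathbb R^J$ supported on its block. They are $c_i$ copies of each row of a Hadamard matrix of order $4^i$, divided by $\sqrt{c_i2^i}$. Their outer products sum to $2^i$ times the identity on the block.

List all these vectors as $\mathbf z_1,\dots,\mathbf z_R$ in depth-first order, with each node preceding its descendants. Let $M$ have rows $\mathbf z_r^T$, and define
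$$\Sigma^{-1}=I_R+MM^T,\qquad\Sigma_{X\mathcal Y}=\sum_r\vartheta_r\,\mathbf e_r\circ\mathbf e_r\circ\mathbf e_r.$$
Choose the $\vartheta_r$ strictly decreasing, with $c_i<\vartheta_r^2<\frac54c_i$ when $\mathbf z_r$ has level $i$. This is possible because the root comes first and $c_h\ge2$. Since $M^TM=(2^{h+1}-1)I_J$, the eigenvalues of $\Sigma^{-1}$ are $1$ and $2^{h+1}\le\kappa$.

*The greedy order.* We show by induction that $\mathbf q_k=\pm\mathbf e_k$ and $g_k=\vartheta_k$. Suppose that this holds before step $k$. Then $\mathbf b_{rk}=\vartheta_r\mathbf e_r$ for $r\ge k$.

Let $M_k$ consist of the rows $r\ge k$ of $M$, and put $F=M_k^TM_k$. For $r<k$, block inversion shows that $\mathbf b_{rk}$ vanishes on the first $k-1$ coordinates. On the remaining coordinates it equals $\vartheta_r(I+M_kM_k^T)^{-1}M_k\mathbf z_r$. Thus
$$\|\mathbf b_{rk}\|^2=\vartheta_r^2\,\mathbf z_r^TF(I+F)^{-2}\mathbf z_r\qquad(r<k).\tag{14}$$

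Call the node of $\mathbf z_k$ *current*, and let $i_0$ be its level. The matrix $F$ is block diagonal, with three kinds of block:

- On the current block, $I+F\succeq2^{i_0}I$, because all proper descendants are still present.
- On the block of a later sibling of the current node or of an ancestor, $I+F=2^{j+1}I$, where $j$ is that sibling's level. There are at most three such blocks at each level $j\ge i_0$.
- Elsewhere, $F=0$.

Let $r<k$, and let $\mathbf z_r$ have level $i$. If its node is neither current nor an ancestor of the current node, then (14) is zero. Otherwise, use $F(I+F)^{-2}\preceq(I+F)^{-1}$ on the first two kinds of block:
$$\mathbf z_r^TF(I+F)^{-2}\mathbf z_r\le\frac1{c_i2^i}\Big(\frac{4^{i_0}}{2^{i_0}}+3\sum_{j=i_0}^{i-1}\frac{4^j}{2^{j+1}}\Big)\le\frac3{2c_i}.$$
Hence $\|\mathbf b_{rk}\|^2\le15/8<\vartheta_k^2$. So $r=k$ is the unique maximizer, which completes the induction. The run ends after at most $R$ steps.

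*The explained share.* The number $a_k$ is the first diagonal entry of the Schur complement $(I+M_kM_k^T)^{-1}$. Therefore
$$a_k=1-\mathbf z_k^T(I+F)^{-1}\mathbf z_k\ge1-1/c_{i_0}\ge1/2.$$
Level $i$ contains $c_iJ$ vectors, so
$$V\le2\sum_r\vartheta_r^2\le\tfrac52J(c_h^2+4h).$$
Keeping only the root's vectors gives
$$\|\mathcal B\|_\Sigma^2=\sum_r\vartheta_r^2(1+\|\mathbf z_r\|^2)\ge c_hJ2^h.$$
Since $c_h+4h/c_h\le5\sqrt h$ and $2^h>\kappa/4$, we conclude that $\rho\le50\sqrt h/\kappa\le61\sqrt{\log\kappa}/\kappa$. ∎

### S5 Proof of Theorem 3

Fix unit vectors $\mathbf u,\mathbf x,\mathbf y$. The quantity $\mathbf u^T(S_{X\mathcal Y}-\Sigma_{X\mathcal Y})(\mathbf x\mathbf y^T)$ is a centered average of $n$ independent products of two Gaussian variables. Their variances are at most $1$ and $1+\sigma_2^2$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), for $0<y\le n$ its absolute value exceeds $C\sqrt{(1+\sigma_2^2)y/n}$ with probability at most $2e^{-y}$.

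Take a union bound over supports of sizes $\bar s_m$ and over $1/6$-nets of the three spheres. There are at most $e^{CH}$ triples, and passing to the nets loses a factor of at most two. With probability at least $1-2e^{-t}$, every restriction of $S_{X\mathcal Y}-\Sigma_{X\mathcal Y}$ to admissible active sets therefore has tensor spectral norm at most
$$\zeta=C\sqrt{(1+\sigma_2^2)(H+t)/n}.$$
The same argument applies to $S_X-\Sigma_X$. Since $n\ge C(H+t)$, with probability at least $1-2e^{-t}$ every principal submatrix of $S_X$ of size at most $\bar s_1$ has its eigenvalues in $[0.6,1.2]$.

Work on these two events, and fix any admissible active sets and any run. Let $\mathcal G$ and $\hat{\mathcal G}$ be the restrictions of $\Sigma_{X\mathcal Y}$ and $S_{X\mathcal Y}$. Restriction does not increase widths, so $\omega_j(\hat{\mathcal G})\le\omega_j(\Sigma_{X\mathcal Y})+\zeta$. By Lemma 1(b) and (10), the run on $\hat{\mathcal G}$ has
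$$V\le C(\Lambda^{-1}+K\zeta^2).$$
By (2) and $\|\mathbf w_k\|^2\le a_k/0.6$,
$$\langle\hat{\mathcal B},\mathcal G\rangle\le V+\zeta\sum_k\frac{g_k}{a_k}\|\mathbf w_k\|\le V+\zeta\sqrt{KV/0.6}\le2V+K\zeta^2.$$
In this model $\mathcal B=\Sigma_{X\mathcal Y}$ and $\|\mathcal B\|_F=1$. Hence
$$\|\hat{\mathcal B}_{SHOPS}-\mathcal B\|_F^2\ge1-2\langle\hat{\mathcal B},\mathcal G\rangle\ge1-C\Lambda^{-1}-CK\zeta^2.\qquad∎$$
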